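# A Short Proof of Strong Convergence for Multiplicative SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of Stochastic Gradient Descent (SGD) is often studied through a stochastic differential equation (SDE). Wu, Hu, Xiong, Huan and Zhu proved that Multiplicative SGD with Gaussian noise (M-SGD-Gaussian) follows this SDE with mean-square error $O(\eta^2)$, where $\eta$ is the learning rate. We prove their theorem by applying one elementary inequality twice. Over a single step the noise obeys the same $L^2$ bound as the drift, so the error recursion is that of Euler's method for an ordinary differential equation. The proof needs no interpolating process, no integral Gronwall inequality and no cancellation between steps. It gives an explicit constant for every $\eta>0$, and it bounds the maximum error over the iterates at no extra cost. We also give a short derivation of the same authors' comparison between local Rademacher, Gaussian and SGD complexities.

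## 1 Introduction

The randomness of SGD is widely believed to help deep networks generalize, and diffusion models are a common way to analyze it. Li, Tai and E [9] justified such a model in the weak sense, by comparing distributions. Wu et al. [16] wrote the stochastic gradient as the gradient matrix times a random weight vector, called the multiplicative noise (M-Noise). For Gaussian M-Noise they proved strong convergence of order one [16, Theorem 3], which compares the two processes on one probability space. That theorem is our main subject.

One established route to such bounds works on the whole time interval. It extends the iterates to a continuous process, estimates the squared distance to the SDE, separates the propagated error from the discretization error, and applies Gronwall's inequality. This is the textbook analysis of the Euler–Maruyama scheme [7]. It is the route of [16] and its later version [17], which build on Borkar and Mitter [4].

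A second route passes from local to global error in the manner of Milstein [10]. It combines a stability estimate with separate bounds on the conditional mean and the fluctuation of each local error; see also [3]. Milstein and Tretyakov [11] developed the mean-square theory for small noise, and Fontaine, De Bortoli and Durmus [6] adapted Milstein's method to SGD.

The argument closest in form to ours is Dalalyan's analysis of Langevin Monte Carlo [5], which iterates the triangle inequality in $L^2$. There the diffusion coefficient is constant, so the Brownian terms cancel exactly. In M-SGD the coefficient depends on the parameter, and they do not cancel. Our observation is that the remaining stochastic integral is small enough to be treated as a second drift term. The contribution is the proof, not the rate.

**Result I** - We prove the strong convergence theorem of [16], under its original assumptions, from the triangle inequality and the Itô isometry on one step. The same argument places the maximum over iterations inside the expectation, without a martingale maximal inequality.

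**Result II** - As a complement, we derive all three inequalities of [16, Theorem 1] from conditional Jensen's inequality and symmetry. The batch size need not divide the sample size.

## 2 M-SGD-Gaussian: The Iteration and Its Diffusion

Let $\ell_i(\theta)=\ell(x_i;\theta)$, $i=1,\dots,N$, be the sample losses, with $\theta\in\mathbb R^D$. Their average is $L(\theta)$, and $\nabla\mathcal L(\theta)$ is the $D\times N$ matrix with columns $\nabla\ell_i(\theta)$. The batch size is $b\ge1$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and
$$\|X\|:=(\mathbb E|X|^2)^{1/2}.$$

**The two processes** Fix $\theta_0\in\mathbb R^D$, a learning rate $\eta>0$ and a diffusion matrix $C(\theta)\in\mathbb R^{D\times q}$. M-SGD-Gaussian and its SDE are
$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+\eta\,C(\theta_k)\epsilon_{k+1},\qquad \epsilon_k\sim\mathcal N(0,I)\ \text{i.i.d.},\tag{1}$$
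$$d\Theta_t=-\nabla L(\Theta_t)\,dt+\sqrt\eta\,C(\Theta_t)\,dW_t,\qquad\Theta_0=\theta_0,\tag{2}$$
where $W$ is a standard Brownian motion in $\mathbb R^q$. As in [16], they are coupled by
$$\epsilon_{k+1}=\eta^{-1/2}\big(W_{(k+1)\eta}-W_{k\eta}\big).\tag{3}$$

**Regularity** We use a single condition:

> **(H)** The maps $\nabla L$ and $C$ are bounded in norm by $M$ and are $\lambda$-Lipschitz.

An SDE with globally Lipschitz coefficients has a unique continuous adapted solution [12, Theorem 5.2.1], so (2) is well defined. The assumptions of [16] imply (H), as follows.

**Proposition 1.** (Regularity of the coefficients) *Suppose each $\nabla\ell_i$ is bounded by $M$ and is $\lambda$-Lipschitz. Let $C(\theta)=\nabla\mathcal L(\theta)Q$ for a fixed matrix $Q$. Then (H) holds with $M$ and $\lambda$ multiplied by $\max\{1,\sqrt N\|Q\|_{\rm op}\}$.*

The one-line proof is in Section A.1. Every Gaussian M-Noise is covered, by taking $QQ^T$ to be its covariance. The factor equals $1$ for both the Fisher and the gradient covariance noises of [16]:
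$$Q=\frac1{\sqrt{bN}}\,I\qquad\text{and}\qquad Q=\frac1{\sqrt{bN}}\Big(I-\frac1N\mathbb 1\mathbb 1^T\Big).$$

## 3 The Continuous Approximation Is an Euler Estimate

We now state Result I.

**Theorem 1.** (Strong convergence of M-SGD-Gaussian) *Assume (H), and couple (1) and (2) by (3). Then for all $\eta>0$ and $T\ge0$,*
$$\mathbb E\max_{0\le k\le\lfloor T/\eta\rfloor}|\Theta_{k\eta}-\theta_k|^2\le 4M^2\big(e^{2\lambda T}-1\big)^2\,\eta^2.\tag{4}$$

The proof is in Section A.2. Theorem 3 of [16], in the rigorous form given in its Appendix A.4, bounds $\mathbb E|\Theta_{k\eta}-\theta_k|^2$ by a constant times $\eta^2$ for each $k\le\lfloor T/\eta\rfloor$. It is therefore contained in (4).

**Why the proof is short** On an interval of length $\eta$, an Itô integral has size $\sqrt\eta$ in $L^2$. Equation (2) multiplies it by another $\sqrt\eta$, which gives it the size of the drift. As a result, the error $\Delta_k=\Theta_{k\eta}-\theta_k$ satisfies
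$$\|\Delta_{k+1}-\Delta_k\|\le2\lambda\eta\,\big(\|\Delta_k\|+2M\eta\big).$$
This is the classical recursion for the deterministic Euler method, and iterating it gives (4).

For noise of order one, the same reasoning would lose a factor $1+O(\sqrt\eta)$ at each of $T/\eta$ steps and would prove nothing. This is why the general methods of Section 1 square the error and exploit the orthogonality of martingale increments from different steps. At the scaling of SGD that work can be omitted.

**The order is optimal** Take $N=D=1$ with the gradient covariance noise, so that $C=0$. Let $\ell_1'(\theta)=\max\{-1,\min\{\theta,1\}\}$, $\theta_0=1$ and $\eta=1/n$. Then $\Delta_n=e^{-1}-(1-1/n)^n\sim\eta/(2e)$.

## 4 The Data-Dependent Regularizers Compare by Conditioning

We turn to Result II, which is independent of Result I. Let the data be i.i.d., fix $\theta$ and $\delta$, and put $\mathcal F=\{\ell(\cdot\,;\theta'):|\theta'-\theta|\le\delta\}$. For a random vector $\mathcal V=(v_1,\dots,v_N)$ independent of the data, the local complexity of [16] is
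$$R(\mathcal V,N)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^Nv_if(x_i)\Big|,$$
with the suprema assumed measurable.

Let $\mathcal A$ be a vector of independent uniform signs, and let $\mathcal G\sim\mathcal N(0,I)$. Following [16, Appendix A.3], let $\mathcal V_{\rm sgd}=\frac Nb\mathbb 1_B-\mathbb 1$, where $B$ is a uniformly random $b$-element subset of $\{1,\dots,N\}$.

**Theorem 2.** (Comparison of local complexities) *For all $N\ge1$,*
$$\sqrt{2/\pi}\;R(\mathcal A,N)\le R(\mathcal G,N)\le\sqrt{2\ln(2N)}\;R(\mathcal A,N).\tag{5}$$
*For all $N\ge2b$,*
$$R(\mathcal V_{\rm sgd},N)\le2\Big(1-\frac bN\Big)R(\mathcal A,b).\tag{6}$$

The proof is in Section A.3. For $N\ge2$ we have $\sqrt{2\ln(2N)}\le3\ln N$, and for $N=kb$ the constant in (6) is $2(k-1)/k$. This recovers [16, Theorem 1].

The ideas here are classical, and we claim only a compact presentation. The comparison (5), including the order $\sqrt{\ln N}$, is known; see [8, Chapter 4] and also [2, Lemma 4]. Our proof of its lower half is the usual one. For its upper half we use random rounding, a probabilistic form of the extreme-point proof of the contraction principle [8]. Inequality (6) uses the ghost sample of Vapnik and Chervonenkis [15]. Related comparisons for sampling without replacement appear in [13, 14].

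## 5 Discussions and Conclusions

Strong convergence of M-SGD-Gaussian follows from the error recursion of Euler's method, with the Euclidean norm replaced by the $L^2$ norm. The only stochastic estimate is the Itô isometry within one step. Because no cancellation between steps is used, the proof bounds the total length $\sum_k|\Delta_{k+1}-\Delta_k|$ of the error path, and the maximum in (4) comes from this. As in [16], the result concerns Gaussian M-Noise on a finite time horizon. It makes no claim about mini-batch noise or about bounds uniform in time.

## A Proofs of the Results

### A.1 Proof of Proposition 1

*Proof.* Averaging preserves both bounds, which handles $\nabla L$. For $C$, apply $|AQ|\le\sqrt N\|Q\|_{\rm op}\max_i|A_i|$, where $A_i$ are the columns of $A$, to $A=\nabla\mathcal L(\theta)$ and to $A=\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')$. $\square$

**Remark.** The informal statement in the main text of [16] differs from its rigorous version in two ways. Both variants also satisfy (H).

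1. It bounds the losses instead of their gradients. If $|\ell_i|\le M_0$ and $\nabla\ell_i$ is $\lambda$-Lipschitz with $\lambda>0$, then
$$-M_0\le\ell_i\big(\theta-\nabla\ell_i(\theta)/\lambda\big)\le M_0-|\nabla\ell_i(\theta)|^2/(2\lambda).$$
So we may take $M=2\sqrt{\lambda M_0}$.

2. It writes the SDE with a square root of the covariance. If this is read as the symmetric root $S=(CC^T)^{1/2}$, then $|S|=|C|$, and replacing $C$ by $S$ preserves the law of (1). Moreover $S$ is $\sqrt2\lambda$-Lipschitz, because $|(XX^T)^{1/2}-(YY^T)^{1/2}|\le\sqrt2\,|X-Y|$ for any matrices $X,Y$ of equal size [1, Theorem 1]. (Rectangular matrices are padded with zeros.) This citation is needed only for this variant.

### A.2 Proof of Theorem 1

*Proof.* Put $\Delta_k=\Theta_{k\eta}-\theta_k$. Fix $k$ and let $I=[k\eta,(k+1)\eta]$. Suppose $u$ and $v$ are continuous adapted processes on $I$, with values in $\mathbb R^D$ and $\mathbb R^{D\times q}$, such that $\|u_s\|,\|v_s\|\le K$ for all $s\in I$. The triangle inequality and the Itô isometry give, for $t\in I$,
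$$\Big\|\int_{k\eta}^tu_s\,ds+\sqrt\eta\int_{k\eta}^tv_s\,dW_s\Big\|\le\eta K+\sqrt\eta\,\sqrt{\eta K^2}=2\eta K.\tag{7}$$

First take $u_s=-\nabla L(\Theta_s)$, $v_s=C(\Theta_s)$ and $K=M$. The expression inside the norm is $\Theta_t-\Theta_{k\eta}$, so
$$\|\Theta_t-\theta_k\|\le\|\Delta_k\|+2M\eta\qquad(t\in I).\tag{8}$$

Next take $u_s=\nabla L(\theta_k)-\nabla L(\Theta_s)$, $v_s=C(\Theta_s)-C(\theta_k)$ and $t=(k+1)\eta$. These processes are adapted on $I$, since $\theta_k$ depends only on $W$ up to time $k\eta$. By (1)–(3), the expression inside the norm is now $\Delta_{k+1}-\Delta_k$. By (8) and the Lipschitz bound we may take $K=\lambda(\|\Delta_k\|+2M\eta)$, so
$$\|\Delta_{k+1}-\Delta_k\|\le2\lambda\eta\,\big(\|\Delta_k\|+2M\eta\big).\tag{9}$$

Let $r_k=2M\eta+\sum_{j<k}\|\Delta_{j+1}-\Delta_j\|$. Since $\Delta_0=0$, we have $\|\Delta_k\|+2M\eta\le r_k$, and (9) gives $r_{k+1}\le(1+2\lambda\eta)r_k$. Hence, for $n=\lfloor T/\eta\rfloor$,
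$$\Big\|\max_{k\le n}|\Delta_k|\Big\|\le\Big\|\sum_{j<n}|\Delta_{j+1}-\Delta_j|\Big\|\le r_n-r_0\le2M\eta\,\big(e^{2\lambda T}-1\big).$$
Squaring gives (4). $\square$

### A.3 Proof of Theorem 2

*Proof.* For fixed data, the map $v\mapsto\sup_f|\sum_iv_if(x_i)|$ is convex. So for an integrable pair $(\mathcal U,\mathcal V)$ independent of the data, Jensen's inequality gives
$$\mathbb E[\mathcal U\mid\mathcal V]=\mathcal V\quad\Longrightarrow\quad R(\mathcal V,N)\le R(\mathcal U,N).\tag{10}$$

**Lower bound in (5)** Take $\mathcal A=\operatorname{sign}(\mathcal G)$. Then $\mathbb E[\mathcal G\mid\mathcal A]=\sqrt{2/\pi}\,\mathcal A$, and (10) applies.

**Upper bound in (5)** Let $m=\max_i|g_i|$. Given $\mathcal G$, draw independent signs $a_i$ with means $g_i/m$, so that $\mathbb E[m\mathcal A\mid\mathcal G]=\mathcal G$. Negating any pair $(g_i,a_i)$ preserves both the joint law and $m$. Hence $\mathcal A$ is uniform on $\{\pm1\}^N$ and independent of $m$. By (10),
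$$R(\mathcal G,N)\le R(m\mathcal A,N)=\mathbb E[m]\,R(\mathcal A,N).$$
Finally, $e^{t\mathbb Em}\le\mathbb Ee^{tm}\le2Ne^{t^2/2}$ for $t>0$. Taking $t=\sqrt{2\ln(2N)}$ gives $\mathbb Em\le\sqrt{2\ln(2N)}$.

**Inequality (6)** Given $B$, draw a uniformly random $b$-element subset $B'$ of its complement, and set $\mathcal U=\frac{N-b}b(\mathbb 1_B-\mathbb 1_{B'})$. Each index outside $B$ lies in $B'$ with probability $b/(N-b)$, so $\mathbb E[\mathcal U\mid B]=\mathcal V_{\rm sgd}$. Since the data are i.i.d., (10) yields
$$R(\mathcal V_{\rm sgd},N)\le\frac{N-b}{Nb}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{j=1}^b\big(f(x_j)-f(x_{b+j})\big)\Big|.$$
Swapping $x_j$ with $x_{b+j}$ preserves the law of the data. We may therefore multiply the summands by independent uniform signs without changing the expectation. The triangle inequality then bounds this expectation by $2b\,R(\mathcal A,b)$, which gives (6). $\square$
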